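\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Orthogonal Random Features in Regression:\\ Exact Optimality and Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal random features were designed to reduce the variance of kernel estimates. We ask what the choice of frequencies can do for prediction, with Gaussian inputs in $\R^d$ and isotropic random targets. For $p\le d$ frequencies of a common norm, which is the model that approximates a Bessel kernel, we prove that orthogonal configurations are the only minimizers of the population risk. This holds in every dimension, for nonlinear targets that include Gaussian processes with Gaussian or Mat\'ern covariance of any bandwidth, for every ridge parameter, and at every step of gradient descent. For larger $p$ we give an explicit lower bound on the error of arbitrary frequencies in every polynomial degree. Independent frequencies attain it asymptotically when $p$ lies between two consecutive powers of $d$. In those ranges no coupling improves on independent sampling at first order, however much it reduces the variance of the kernel estimate.
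\end{abstract}

\section{Introduction}

Random features turn a kernel machine into a linear model of moderate size \citep{rahimi,liu}. A normalized shift-invariant kernel is the Fourier transform of a probability measure, and it is replaced by
\[
\tilde k(x,y)=\frac1p\sum_{i=1}^p\cos\big(w_i^\top(x-y)\big),
\]
where each frequency $w_i\in\R^d$ follows that measure. One then regresses on the $2p$ functions $\sin(w_i^\top x)$ and $\cos(w_i^\top x)$.

Random Fourier features (RFF) use independent frequencies. Orthogonal random features (ORF) make them orthogonal \citep{yu}, and their success started a search for good couplings \citep{choromanski,rowland,reid}. \citet{demni} studied the version of ORF in which the frequencies are columns of a Haar orthogonal matrix, and so have equal norms. They showed that its mean is a Bessel kernel, computed its variance, and compared it with that of RFF.

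These results measure the accuracy of one kernel entry, whereas the features are used to predict. The evidence on prediction is mixed. \citet{gerace} found that orthogonal projections generalize better than Gaussian ones when $p$ is proportional to $d$. \citet{reid} lowered the variance below that of ORF and saw no gain in Gaussian process regression. Variance calculations cannot decide the matter. The variance is a sum over pairs of frequencies, while the risk involves the inverse of the covariance matrix of all the features.

The closest earlier work is that of \citet{shevchenko} on shallow autoencoders. In our terms, they treat least squares with a \emph{linear} target. They prove that orthogonal weights are optimal for $p\le d$, and they derive a lower bound for $p>d$ from an inequality of \citet{khare}. For nonlinear targets, precise asymptotics are known for independent weights \citep{ghorbani,hu}. For arbitrary weights there are lower bounds based on counting dimensions \citep{barron,yehudai}, but these say nothing once $p$ exceeds the dimension of the space of targets.

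In this paper we optimize over all configurations of frequencies, for nonlinear targets. Our contributions are the following.
\begin{itemize}
\item We prove that ORF exactly minimize the population risk among all configurations of $p\le d$ frequencies of the same norm. The same configurations are optimal for least squares, ridge regression, gradient flow and every iterate of gradient descent. They are also optimal for the projection estimator at every sample size.
\item We give a non-asymptotic lower bound on the error of arbitrary frequencies, for every $p$ and every degree of the target.
\item We show that independent frequencies attain this bound, constant included, when $d^m\log d\ll p\ll d^{m+1}$ for an integer $m\ge1$. With a ridge penalty that may tend to zero, this covers all couplings of Gaussian frequencies.
\item For inputs on a sphere and linear targets, we show that orthogonality stops being optimal exactly at a zero of a Bessel function.
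\end{itemize}

Section~\ref{sec:not} describes the model. Section~\ref{sec:main} states the results, Section~\ref{sec:num} illustrates the size of the gain, and Section~\ref{sec:conc} concludes. Full proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:not}

Except in Proposition~\ref{prop:sphere}, the input is $x\sim\mathcal N(0,I_d)$ with $d\ge2$. Norms and inner products of functions refer to this law. Let $h_l$ be the normalized Hermite polynomial of degree $l$. For unit vectors $u,u'$,
\[
\ip{h_l(u^\top x)}{h_k(u'^\top x)}=\delta_{lk}\,(u^\top u')^l .
\]
The functions $h_l(u^\top x)$ span a space $\mathcal H_l$ of dimension $D_l=\binom{d+l-1}{l}$. We identify it isometrically with the symmetric tensors of order $l$, through $h_l(u^\top x)\leftrightarrow u^{\otimes l}$.

\paragraph{Features.} The generating function of the Hermite polynomials gives
\begin{equation}\label{eq:herm}
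e^{\mathrm{i}r u^\top x}=\sum_{l\ge0}\mathrm{i}^l s_l(r)\,h_l(u^\top x),\qquad s_l(r)=\frac{e^{-r^2/2}r^l}{\sqrt{l!}} .
\end{equation}
We fix $r>0$ and write
\[
s_l=s_l(r),\qquad c_l=s_l^2,\qquad b_l=c_{l+2}+c_{l+4}+\cdots .
\]
For a configuration $W=(w_1,\dots,w_p)$, let $w_i=r_iu_i$ with $\|u_i\|=1$. Let $G=(u_i^\top u_j)_{ij}$, and let $G^{\circ l}$ be its entrywise power. In the ORF model of \citet{demni}, rescaled by $r$, one has $r_i=r$ and $G=I$. The mean of $\tilde k$ is then $j_{d/2-1}(r\|x-y\|)$, where
\[
j_\nu(z)=\sum_{k\ge0}\frac{(-z^2/4)^k}{k!\,(\nu+1)_k}
\]
is the normalized Bessel function and $(\cdot)_k$ is the rising factorial.

All regressions include a free intercept. We therefore center the target, $f^\circ=f-\E_xf$, and the features. The vector $\phi$ has the $2p$ entries
\[
\phi^s_{w_i}(x)=\sin(w_i^\top x),\qquad \phi^c_{w_i}(x)=\cos(w_i^\top x)-e^{-r_i^2/2}.
\]
The usual factor $p^{-1/2}$ is omitted, as it only rescales ridge parameters and step sizes. The matrix $K=\E_x\phi\phi^\top$ is block diagonal. When all $r_i=r$, its blocks and their diagonal entries are
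\[
K_s=\sum_{l\text{ odd}}c_lG^{\circ l},\quad v_s=\frac{1-e^{-2r^2}}2,\qquad
K_c=\sum_{l\ge2\text{ even}}c_lG^{\circ l},\quad v_c=\frac{(1-e^{-r^2})^2}2 .
\]

\paragraph{Learning rules.} The target $f$ is random and independent of $W$, with $\E\|f\|^2<\infty$. Put $\zeta=\ip f\phi\in\R^{2p}$. A function $g:[0,\infty)\to\R$ defines the coefficients $\theta=g(K)\zeta$ and the population risk
\[
\mathcal R(W)=\E_f\|f^\circ-\theta^\top\phi\|^2 .
\]
We call the rule \emph{convex} if $\psi(\kappa)=(1-\kappa g(\kappa))^2$ is convex on $[0,\infty)$. The four \emph{standard rules} below are convex. The last two start from $\theta=0$ and descend the loss $\frac12\|f^\circ-\theta^\top\phi\|^2$.
\begin{center}
\begin{tabular}{ll}
\hline
Rule & $\psi(\kappa)$\\ \hline
least squares & $1_{\{\kappa=0\}}$\\
ridge regression with parameter $\lambda>0$ & $\lambda^2/(\kappa+\lambda)^2$\\
gradient flow at time $t>0$ & $e^{-2t\kappa}$\\
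$k\ge1$ gradient steps of any size $\eta>0$ & $(1-\eta\kappa)^{2k}$\\ \hline
\end{tabular}
\end{center}

\paragraph{Targets.} We call $f$ \emph{regular} if, for all $w,w'$ of norm $r$ and with $t=w^\top w'/r^2$,
\begin{equation}\label{eq:regular}
\E\ip f{\phi^s_w}\ip f{\phi^s_{w'}}=\sum_{l\text{ odd}}\rho_lc_lt^l,\qquad
\E\ip f{\phi^c_w}\ip f{\phi^c_{w'}}=\rho_0+\sum_{l\ge2\text{ even}}\rho_lc_lt^l,
\end{equation}
where $\rho_0\ge0$ and $\rho_l\ge\rho_{l+2}\ge0$ for $l\ge1$. Informally, the target is isotropic and does not favor high degrees over low ones. The values of the two series at $t=1$ are denoted by $\mu_s$ and $\mu_c$.

Let $(h_{l,\alpha})_\alpha$ be an orthonormal basis of $\mathcal H_l$. The \emph{Hermite target} with summable energies $\beta_l\ge0$ is
\[
f=\sum_{l\ge1}\sqrt{\beta_l/D_l}\,\sum_\alpha Z_{l,\alpha}h_{l,\alpha},\qquad Z_{l,\alpha}\ \text{i.i.d. }\mathcal N(0,1).
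\]
For $\lambda\ge0$, define the error in degree $l$ and the penalized risk by
\[
e_l(W)=\frac1{D_l}\sum_\alpha\min_\theta\big\{\|h_{l,\alpha}-\theta^\top\phi\|^2+\lambda\|\theta\|^2\big\},\qquad
\mathcal L(W)=\E_f\min_\theta\big\{\|f^\circ-\theta^\top\phi\|^2+\lambda\|\theta\|^2\big\}.
\]
The minimum is a quadratic form in the target. Hence $e_l\in[0,1]$ does not depend on the basis, and $\mathcal L=\sum_l\beta_le_l$ for a Hermite target. For $\lambda=0$, $\mathcal L$ is the least squares risk.

We recall what is known in degree one, specialized to the sine activation. Our proofs do not use it.

\begin{theorem}[Linear targets]\label{th:known}
Let $\lambda=0$ and $r_i=r$ for all $i$. If $p\le d$, then $e_1\ge1-\frac pd\frac{c_1}{c_1+b_1}$, with equality exactly for orthogonal frequencies. If $p>d$, then $e_1\ge d/(d+pc_1/b_1)$.
\end{theorem}
\begin{proof}
This is due to \citet[Section 4.1]{shevchenko}.
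\end{proof}

\section{Main results}\label{sec:main}

Our first theorem identifies the best configuration when $p\le d$.

\begin{theorem}[Exact optimality of ORF]\label{th:exact}
Let the target be regular and the rule convex. For every $p\ge1$ and every configuration of $p$ frequencies of norm $r$,
\begin{equation}\label{eq:exact}
\mathcal R(W)\ \ge\ \E\|f^\circ\|^2-p\left\{\mu_s\frac{1-\psi(v_s)}{v_s}+\mu_c\frac{1-\psi(v_c)}{v_c}\right\}.
\end{equation}
Equality holds if the frequencies are pairwise orthogonal. If $\rho_1>\rho_3$ and the rule is standard, it holds only in that case.
\end{theorem}
\begin{proof}[Sketch of proof]
Cut a block of $K$ at any degree, into a low part $A$ and a high part $B$. A rank--trace inequality shows that the sum of the eigenvalues of $B^{-1}A$ is largest for $G=I$. These eigenvalues are all equal when $G=I$, so by concavity $\tr((A+B)^{-1}A)$ is also largest there. Summing over the cuts settles least squares. A second concavity argument passes from least squares to every convex rule. See Appendix~\ref{app:exact}.
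\end{proof}

The quantity in braces is the risk removed by a single frequency. So \eqref{eq:exact} says that $p$ frequencies never achieve more than $p$ times what one achieves. General regressors do not behave in this way, since subtracting two correlated regressors can cancel their irrelevant parts. The theorem shows that such cancellations never pay for Fourier features of equal norm.

In particular, every draw of ORF is a global minimizer of the risk. Under the conditions for uniqueness, independent uniform directions are almost surely strictly worse when $2\le p\le d$. ORF remain optimal if the ridge parameter or the stopping time is tuned separately for each competitor.

The usual priors are all regular.

\begin{proposition}\label{prop:regular}
The following targets are regular for every $r>0$.
\begin{enumerate}
\item[(a)] A Hermite target with $\beta_l/D_l\ge\beta_{l+2}/D_{l+2}$ for all $l\ge1$.
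\item[(b)] A centered stationary process whose spectral measure is a finite positive mixture of laws $\mathcal N(0,\tau I_d)$, $\tau\ge0$, and of uniform laws on centered spheres of radius at most $\sqrt d$.
\end{enumerate}
In case (b), $\rho_1>\rho_3$ unless the covariance is constant.
\end{proposition}
\begin{proof}[Sketch of proof]
In case (b), $2^{-l}\rho_l$ is the $l$-th derivative of a mixture of modified Bessel functions. It is then enough to compare consecutive Taylor coefficients. See Appendix~\ref{app:regular}.
\end{proof}

By the theorem of \citet{schoenberg}, case (b) contains every continuous radial kernel that is positive definite in all dimensions. This includes the Gaussian, Laplace, Mat\'ern and rational quadratic kernels, at any bandwidth. It also contains the Bessel kernel $j_{d/2-1}(R\|x-y\|)$ for $R\le\sqrt d$. The kernel of the target need not be the one that the features approximate.

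For one classical estimator, optimality also holds at each finite sample size. Observe $n$ pairs $(x_a,y_a)$ with independent inputs and $y_a=f(x_a)+\text{noise}$. The noise is independent and centered, with variance $\sigma^2$. Given an orthonormal basis $(\chi_j)$ of the span of $1$ and $\phi$, the \emph{projection estimator} is $\hat f=\sum_j\big(\frac1n\sum_ay_a\chi_j(x_a)\big)\chi_j$.

\begin{corollary}\label{cor:finite}
Let $f$ be as in Proposition~\ref{prop:regular}(b), with $\E f(x)^2=k_0$. For pairwise non-parallel frequencies of norm $r$,
\[
\E\|\hat f-f\|^2=\Big(1+\frac1n\Big)\mathcal R(W)+\frac{(2p+1)(k_0+\sigma^2)-k_0}{n},
\]
where $\mathcal R$ is the least squares risk. Hence, for $p\le d$ and every $n\ge1$, ORF minimize the test error of $\hat f$ among these configurations.
\end{corollary}

\begin{remark}\label{rem:needed}
Theorem~\ref{th:exact} fails without the monotonicity of $(\rho_l)$, and it fails without equal norms. Take $p=2$ and least squares.

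(i) Let $t=u_1^\top u_2$ and $\kappa(t)=\sum_{l\text{ odd}}c_lt^l$. For a Hermite target of pure degree $3$, the risk removed is proportional to $(v_s-t^3\kappa(t))/(v_s^2-\kappa(t)^2)$. This is larger for small $t\ne0$ than for $t=0$.

(ii) Let $f(x)=Z^\top x$ with $Z\sim\mathcal N(0,I_d)$, and let $r^2=6$. Two orthogonal frequencies remove $2c_1/v_s=24e^{-6}/(1-e^{-12})$. The span obtained from the parallel frequencies $ru$ and $(r+\epsilon)u$ contains functions tending to $(u^\top x)\cos(ru^\top x)$ as $\epsilon\to0$. In the limit it removes at least $(1-r^2)^2e^{-r^2}=25e^{-6}$.
\end{remark}

The law of the inputs matters too. For inputs on a sphere, the covariance of the features is itself built from a Bessel kernel, and its oscillations limit the range in which orthogonality is optimal.

\begin{proposition}\label{prop:sphere}
Let $x$ be uniform on the sphere of radius $\sqrt d$, and define centering and risks with respect to this law. Let $f(x)=Z^\top x$ with $Z\sim\mathcal N(0,I_d)$, and let $2\le p\le d$. Put $z=r\sqrt d$, and let $a$ be the first positive zero of $j_{d/2}$. If $z\le a/\sqrt2$, orthogonal frequencies minimize the risk of every convex rule among configurations of norm $r$. For $z$ in some open interval with left endpoint $a/\sqrt2$, they do not minimize the least squares risk.
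\end{proposition}

The proof is in Appendix~\ref{app:sphere}. Since $a>d/2$, the range of $z$ grows at least linearly in $d$. It has the same form as the range on which \citet{demni} show that orthogonal features are negatively correlated, with the order of the Bessel function raised by one.

We now allow any number of frequencies, of any norms. Put
\[
\xi_l=\frac{c_l}{b_l+\lambda}.
\]
This is the signal-to-noise ratio of one feature in degree $l$, where the noise consists of its higher degrees and the ridge penalty.

\begin{theorem}[Lower bound for arbitrary frequencies]\label{th:lower}
Let $l\ge1$, let $W$ be any configuration, and put $\Delta=\frac1p\sum_i(r_i-r)^2$. If $\Delta=0$, let $\lambda\ge0$ and $\epsilon=0$. Otherwise let $\lambda>0$ and $\epsilon=\sqrt{\Delta/\lambda}$. With $\xi=\big((1+\epsilon)\sqrt{\xi_l}+\epsilon\big)^2$,
\[
e_l(W)\ \ge\
\begin{cases}
1-\dfrac p{D_l}\,\dfrac{\xi}{1+\xi},& p\le D_l,\\[3mm]
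\dfrac{D_l}{D_l+p\,\xi},& p\ge D_l.
\end{cases}
\]
\end{theorem}
\begin{proof}[Sketch of proof]
By the rank--trace inequality, coefficients that reproduce degree $l$ must leave a definite amount of energy in each of the degrees $l+2,l+4,\dots$. Unequal norms can reduce this amount only through large coefficients, which the penalty controls. See Appendix~\ref{app:lower}.
\end{proof}

For equal norms $\xi=\xi_l$, and no bound on the coefficients is assumed. Thus no arrangement of frequencies on a sphere makes the error decay faster than $1/p$, in any degree. Counting dimensions would give only $e_l\ge1-p/D_l$. The case $l=1$, $\lambda=0$ recovers the inequalities of Theorem~\ref{th:known}.

Our last theorem shows that the constants in Theorem~\ref{th:lower} are sharp, and that independent sampling reaches them. We consider two classes of joint laws for $W$.
\begin{itemize}
\item[(B)] All laws under which every $w_i$ has norm $r$. The reference law has independent uniform directions, and it approximates the Bessel kernel.
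\item[(G)] All laws under which every $w_i$ has marginal $\mathcal N(0,r^2I_d/d)$. The reference law is RFF for the Gaussian kernel $\exp(-r^2\|x-y\|^2/(2d))$.
\end{itemize}
Class (G) contains blocks of ORF with random norms, norm-coupled features, and randomized quasi-Monte Carlo features with Gaussian marginals.

\begin{theorem}[No coupling helps between two powers of $d$]\label{th:iid}
Fix $r>0$, an integer $m\ge1$, and the energies $(\beta_l)$ of a Hermite target. Let $d\to\infty$ with
\[
\frac p{d^m\log d}\to\infty,\qquad\frac p{d^{m+1}}\to0,
\]
and let $\lambda=\lambda_d\ge0$ be bounded. In class (G), assume also that $d\lambda\to\infty$. In either class, the infimum of $\E\mathcal L(W)$ over the class and its value for the reference law both have the expansion
\begin{equation}\label{eq:expansion}
\sum_{l>m}\beta_l+(1+o(1))\,\beta_m\frac{D_m}{p\,\xi_m}-(1+o(1))\,\beta_{m+1}\frac p{D_{m+1}}\frac{\xi_{m+1}}{1+\xi_{m+1}}+O(1/d).
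\end{equation}
In particular, for a Hermite target that is a polynomial of degree $m$, the ratio of the two tends to $1$.
\end{theorem}
\begin{proof}[Sketch of proof]
Theorem~\ref{th:lower} gives the lower bound. For independent directions we construct coefficients that cancel all lower degrees exactly. The entrywise powers of $G$ that remain are close enough to the identity in Frobenius norm. See Appendix~\ref{app:iid}.
\end{proof}

The first term of \eqref{eq:expansion} is the plateau familiar from \citet{ghorbani}, and dimension counting already shows that it cannot be lowered. The next two terms are the ones that a good design might have improved. They are the unlearned part of degree $m$ and the learned part of degree $m+1$, and both $D_m/p$ and $p/D_{m+1}$ are much larger than $1/d$. Neither term can be improved by any constant factor.

In class (G) the penalty may tend to zero, and it then disappears from the expansion. Its role is to exclude the large coefficients used in Remark~\ref{rem:needed}(ii).

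This separates kernel approximation from prediction. Independent blocks of $d$ orthogonal frequencies reduce the variance of $\tilde k$ by the same factor however many blocks are used. For $d\log d\ll p\ll d^2$ they bring no first-order gain in regression.

\begin{remark}\label{rem:mub}
Theorem~\ref{th:lower} is also sharp at the scale $p\asymp d^2$. When $d$ is a power of $4$, there are $d/2+1$ orthonormal bases of $\R^d$ whose cross inner products all equal $\pm d^{-1/2}$ \citep{ccks}. The union of at most $d/2$ of them, scaled by $r$, attains the upper bound on $1-e_2$ up to the factor $1-1/d$. This is checked at the end of Appendix~\ref{app:iid}.
\end{remark}

\section{Numerical illustrations}\label{sec:num}

The advantage in Theorem~\ref{th:exact} does not vanish in high dimension. We quantify it in the simplest case by a standard random matrix computation. No simulation is involved.

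Take $p=d$, equal norms and $\lambda=0$, so that $\xi_1=r^2/(\sinh(r^2)-r^2)$. For ORF, $e_1=1/(1+\xi_1)$. For independent directions, write $K_s=c_1G+B$. Then $e_1=\frac1d\tr(K_s^{-1}B)$, and
\[
\E\|B-b_1I\|_F^2\le b_1^2d^2\,\E(u_1^\top u_2)^6=O(1/d).
\]
Hence $e_1-\frac1d\tr(I+\xi_1G)^{-1}\to0$ in probability. The spectrum of $G$ converges to the law of \citet{mp} with ratio one, so in probability
\[
e_1\to\frac{\sqrt{1+4\xi_1}-1}{2\xi_1}.
\]
Table~\ref{tab} lists some values. As $r\to0$, the two errors behave like $r^4/6$ and $r^2/\sqrt6$, so their ratio is unbounded. By Theorem~\ref{th:iid}, the gap closes once $d\log d\ll p\ll d^2$. There the best configuration and a random one both have $e_1\sim d/(p\xi_1)$.

\begin{table}[h]
\centering
\caption{Unlearned fraction $e_1$ of the linear part of the target, for $p=d$.}\label{tab}
\medskip
\begin{tabular}{ccc}
\hline
$r^2$ & ORF (every $d$) & independent directions ($d\to\infty$)\\ \hline
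$1/2$ & $0.040$ & $0.185$\\
$1$ & $0.149$ & $0.340$\\
$2$ & $0.449$ & $0.583$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For Gaussian inputs and regular targets, the equal-norm ORF model is the best possible choice of $p\le d$ frequencies of that norm, throughout training and in every dimension. Between consecutive powers of $d$, independent frequencies are already optimal at first order. Apart from Corollary~\ref{cor:finite}, these statements concern training on the population loss, and we make no claim about ridge regression on a finite sample. We also leave open whether Theorem~\ref{th:lower} is asymptotically attained at the scales $p\asymp d^l$ with $l\ge3$.

\appendix

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

The first lemma is a case of Theorem~A of \citet{khare}, which extends a result of \citet{vybiral}. The idea of using such a bound on each entrywise power comes from the case $l=1$ in \citet{shevchenko}.

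\begin{lemma}\label{lem:rank}
Let $k\ge l\ge0$ have the same parity, and let $y_1,\dots,y_p$ be symmetric tensors of order $l$. Then
\[
\sum_{i,j}\ip{y_i}{y_j}G_{ij}^k\ \ge\ \frac1p\Big(\sum_i\ip{y_i}{u_i^{\otimes l}}\Big)^2 .
\]
For $k=l$, the denominator $p$ may be replaced by $\min(p,D_l)$.
\end{lemma}
\begin{proof}
Put $z_i=u_i^{\otimes(k-l)/2}$ and consider the square matrix $X=\sum_i(y_i\otimes z_i)(u_i^{\otimes l}\otimes z_i)^\top$. The left side is $\|X\|_F^2$, and $\tr X=\sum_i\ip{y_i}{u_i^{\otimes l}}$. The rank of $X$ is at most $p$, and at most $D_l$ if $k=l$. Finally, $|\tr X|$ is at most the sum of the singular values, so $(\tr X)^2\le\operatorname{rank}(X)\|X\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $A=\sum_{l\le L}\gamma_lG^{\circ l}$ and $B=\sum_{k\ge L}\gamma_k'G^{\circ k}$, where all exponents have the parity of $L$ and the coefficients are nonnegative and summable. Put $a=\sum\gamma_l$ and $b=\sum\gamma'_k$, and suppose that $B$ is invertible. Then
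\begin{equation}\label{eq:cut}
\tr(B^{-1}A)\le\frac{pa}b,\qquad \tr\big((A+B)^{-1}A\big)\le\frac{pa}{a+b}.
\end{equation}
Equality in the second bound implies $bA=aB$.
\end{lemma}
\begin{proof}
Fix an exponent $l\le L$ of the given parity. Put $y_i=\sum_j(B^{-1})_{ij}u_j^{\otimes l}$ and $\tau=\tr(B^{-1}G^{\circ l})$. Then
\[
\sum_i\ip{y_i}{u_i^{\otimes l}}=\tau,\qquad\sum_{i,j}\ip{y_i}{y_j}B_{ij}=\tau .
\]
Applying Lemma~\ref{lem:rank} to each term of $B$ gives $\tau\ge b\tau^2/p$, so $\tau\le p/b$. Summing over $l$ with weights $\gamma_l$ gives the first bound.

The eigenvalues $x_1,\dots,x_p$ of $B^{-1/2}AB^{-1/2}$ are nonnegative, and their mean is at most $a/b$. The second trace is $\sum_ix_i/(1+x_i)$. The function $x/(1+x)$ is strictly increasing and strictly concave. This gives the second bound, with equality only if every $x_i=a/b$.
\end{proof}

We treat the sine block and the cosine block separately. From now on $K,\zeta,v,\mu$ refer to one block. Let $M=\E\zeta\zeta^\top$, so that $\tr M=p\mu$. If $\mu=0$ the block contributes nothing, so assume $\mu>0$.

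\paragraph{Step 1: least squares.} Let $P$ be the orthogonal projection on the span of the features of the block, and let $K^+$ be the pseudoinverse of $K$. We claim that
\begin{equation}\label{eq:T}
T:=\E\|Pf\|^2=\tr(K^+M)\le\frac{p\mu}v .
\end{equation}
Removing one of two parallel frequencies leaves the span unchanged. So we may assume $|G_{ij}|<1$ for $i\ne j$. Then $G^{\circ l}\to I$ as $l\to\infty$. Since all $c_l>0$ and all $G^{\circ l}$ are positive semidefinite, every tail of the series for $K$ is invertible.

In the sums below, $l,L\ge1$ have the parity of the block. Let $A_L=\sum_{l\le L}c_lG^{\circ l}$ and $\rho_\infty=\lim_l\rho_l$. Summation by parts in \eqref{eq:regular} gives
\begin{equation}\label{eq:abel}
M=\rho_0\,\mathbf 1\mathbf 1^\top+\rho_\infty K+\sum_L(\rho_L-\rho_{L+2})A_L ,
\end{equation}
where the first term is present only in the cosine block. All coefficients are nonnegative. Moreover, each matrix $N$ on the right satisfies
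\[
\tr(K^{-1}N)\le\frac{\tr N}v .
\]
For $N=K$ this is an identity. For $N=\mathbf 1\mathbf 1^\top=G^{\circ0}$ it is the first bound of \eqref{eq:cut}, with $B=K_c$. For $N=A_L$ it is the second bound, with $B=K-A_L$. Summing proves \eqref{eq:T}.

\paragraph{Step 2: convex rules.} Expanding the square shows that the block lowers the risk by
\[
C=\tr\big[(2g(K)-Kg(K)^2)M\big].
\]
The vector $\zeta$ lies in the range of $K$. Let $\kappa_j$ be the positive eigenvalues of $K$, with orthonormal eigenvectors $q_j$, and put $M_j=q_j^\top Mq_j$. Then
\[
\sum_jM_j=p\mu,\qquad\sum_j\frac{M_j}{\kappa_j}=T,\qquad C=\sum_j\frac{M_j}{\kappa_j}H(\kappa_j),\quad\text{where }H=1-\psi .
\]
The function $H$ is concave with $H(0)=0$, so $H(\kappa)/\kappa$ is nonincreasing. Put $\bar\kappa=p\mu/T$. By \eqref{eq:T}, $\bar\kappa\ge v$. Jensen's inequality with the weights $M_j/(\kappa_jT)$ gives
\[
C\le T\,H(\bar\kappa)=p\mu\,\frac{H(\bar\kappa)}{\bar\kappa}\le p\mu\,\frac{H(v)}v .
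\]
Adding the two blocks gives \eqref{eq:exact}. If $G=I$, then $K=vI$ in each block, and equality holds.

\paragraph{Step 3: uniqueness.} For a standard rule, $H(\kappa)/\kappa$ is strictly decreasing. Indeed it equals $1/\kappa$ for least squares, and $H$ is strictly concave in the other three cases. Since $\rho_1>\rho_3$, we have $\mu_s>0$. So equality in \eqref{eq:exact} forces $T=p\mu_s/v_s$ in the sine block.

No two frequencies are then parallel, as otherwise $T\le(p-1)\mu_s/v_s$. The coefficient of $A_1=c_1G$ in \eqref{eq:abel} is positive, so the equality case of Lemma~\ref{lem:cut} gives
\[
b_1G=\sum_{l\ge3\text{ odd}}c_lG^{\circ l}.
\]
Each off-diagonal entry $t$ of $G$ therefore satisfies $|t|\le|t|^3$ and $|t|<1$. Hence $t=0$. \qed

\section{Proofs of Proposition~\ref{prop:regular} and Corollary~\ref{cor:finite}}\label{app:regular}

\paragraph{The proposition.} In case (a), \eqref{eq:herm} gives \eqref{eq:regular} with $\rho_0=0$ and $\rho_l=\beta_l/D_l$.

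In case (b), write $\E f(x)f(y)=\int e^{\mathrm i\omega^\top(x-y)}d\nu(\omega)$. For real $\varphi,\varphi'$,
\[
\E\ip f\varphi\ip f{\varphi'}=\int\hat\varphi\,\overline{\hat\varphi'}\,d\nu,\qquad\hat\varphi(\omega)=\E_x\big[\varphi(x)e^{\mathrm i\omega^\top x}\big].
\]
For $\|w\|=r$, Gaussian integration gives
\[
\hat\phi^s_w(\omega)=\mathrm i\,e^{-(r^2+\|\omega\|^2)/2}\sinh(w^\top\omega),\qquad
\hat\phi^c_w(\omega)=e^{-(r^2+\|\omega\|^2)/2}\big(\cosh(w^\top\omega)-1\big).
\]
The average of $\cosh(\omega^\top y)$ over the direction of $\omega$ is $j_{d/2-1}(\mathrm i\|\omega\|\|y\|)$. Hence $\int e^{-\|\omega\|^2}\cosh(\omega^\top y)\,d\nu=F(\|y\|^2)$, for the entire function
\[
F(s)=\sum_{k\ge0}F_k\frac{s^k}{k!},\qquad F_k=\int e^{-\|\omega\|^2}\frac{(\|\omega\|^2/4)^k}{(d/2)_k}\,d\nu(\omega)\ge0 .
\]
Put $F_\pm=F(2r^2(1\pm t))$. By the product formulas for $\sinh$ and $\cosh$, the two left sides in \eqref{eq:regular} equal
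\[
e^{-r^2}\,\frac{F_+-F_-}2\qquad\text{and}\qquad e^{-r^2}\Big(\frac{F_++F_-}2-2F(r^2)+F(0)\Big).
\]
Expanding in powers of $t$ gives
\[
\rho_l=2^lF^{(l)}(2r^2)\quad(l\ge1),\qquad\rho_0=e^{-r^2}\big(F(2r^2)-2F(r^2)+F(0)\big).
\]
Since $F$ is convex on $[0,\infty)$, we have $\rho_0\ge0$.

If $\nu=\mathcal N(0,\tau I_d)$ with $\tau>0$, then $F(s)=(1+2\tau)^{-d/2}\exp(\tau s/(2+4\tau))$, so $F_{k+1}/F_k<1/4$. If $\nu$ is uniform on a sphere of radius $R\in(0,\sqrt d]$, then $F_{k+1}/F_k=R^2/(2d+4k)<1/2$ for $k\ge1$. An atom at the origin affects only $F_0$. By linearity, $F_{k+1}\le F_k/2$ for all $k\ge1$, strictly unless $\nu$ is concentrated at the origin. Thus $\rho_{l+1}\le\rho_l$ for $l\ge1$, with the same strictness. \qed

\paragraph{The corollary.} By Appendix~\ref{app:exact}, $K$ is invertible, so there are $2p+1$ functions $\chi_j$. Let $P$ be the projection on their span. Then $\E\|f-Pf\|^2=\mathcal R$ and $\E\|Pf\|^2=k_0-\mathcal R$. Given $f$, the estimator $\hat f$ is an average of $n$ independent terms with mean $Pf$. Therefore
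\[
\E\|\hat f-Pf\|^2=\frac1n\Big(\E\Big[y_1^2\sum_j\chi_j(x_1)^2\Big]-\E\|Pf\|^2\Big).
\]
By stationarity $\E[y_1^2\mid x_1]=k_0+\sigma^2$, so the first expectation is $(2p+1)(k_0+\sigma^2)$. Adding $\mathcal R$ gives the formula, and Theorem~\ref{th:exact} gives the optimality. \qed

\section{Proof of Proposition~\ref{prop:sphere}}\label{app:sphere}

By the symmetry $x\mapsto-x$, only the sine block matters. Put $\nu=d/2-1$, so that $\E\cos(w^\top x)=j_\nu(\sqrt d\,\|w\|)$. We use the identity
\[
\frac{\mathrm d}{\mathrm ds}j_\nu(\sqrt s)=-\frac{j_{\nu+1}(\sqrt s)}{4(\nu+1)} .
\]
Differentiating in $w$ gives $\E[x\sin(w^\top x)]=j_{d/2}(z)\,w$ for $\|w\|=r$. Hence $M=\mu G$ with $\mu=r^2j_{d/2}(z)^2$. The entries of $K$ are $\kappa(G_{ij})$, where Taylor's formula gives
\[
\kappa(t)=\frac{j_\nu(z\sqrt{2-2t})-j_\nu(z\sqrt{2+2t})}2=\sum_{l\text{ odd}}\gamma_lt^l,\qquad
\gamma_l=\frac{(z^2/2)^l\,j_{\nu+l}(\sqrt2z)}{l!\,(d/2)_l}.
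\]
Put $v=\kappa(1)>0$. The first positive zero of a Bessel function increases with its order \citep[Chapter XV]{watson}. So if $\sqrt2z\le a$, then $\gamma_1\ge0$ and $\gamma_l>0$ for $l\ge3$. After removing parallel frequencies, the first bound of \eqref{eq:cut} with $A=G$ and $B=K$ gives \eqref{eq:T}. Step~2 of Appendix~\ref{app:exact} then applies unchanged.

For $z$ slightly above $a/\sqrt2$ we have $\gamma_1<0$, because the zero is simple, and $\mu>0$. Let $u_1^\top u_2=t$, with all other inner products zero. The first two features remove
\[
2\mu\,\frac{v-t\kappa(t)}{v^2-\kappa(t)^2}
\]
from the least squares risk, and each other feature removes $\mu/v$. For small $t\ne0$ we have $t\kappa(t)<0$, so the total exceeds $p\mu/v$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Only the block with the parity of $l$ is useful for fitting $\mathcal H_l$. In this appendix and the next, $k\ge1$ runs over integers of that parity. Let $\theta_{i,\alpha}$ be the coefficient of the $i$-th feature in the fit of $h_{l,\alpha}$, and put $y_i=\pm\sum_\alpha\theta_{i,\alpha}h_{l,\alpha}\in\mathcal H_l$. The sign is that of the term of degree $l$ in the expansion of the feature, and it does not depend on $i$. By \eqref{eq:herm},
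\begin{equation}\label{eq:var}
D_le_l=\min_{y}\Big\{D_l-2U_l+\sum_k\sum_{i,j}s_k(r_i)s_k(r_j)\ip{y_i}{y_j}G_{ij}^k+\lambda Y^2\Big\},
\end{equation}
where
\[
\tau_i=\ip{y_i}{u_i^{\otimes l}},\qquad U_k=\sum_is_k(r_i)\tau_i,\qquad Y^2=\sum_i\|y_i\|^2 .
\]
Discard the terms with $k<l$, which are nonnegative. For $k\ge l$, apply Lemma~\ref{lem:rank} to the tensors $s_k(r_i)y_i$. With $N=\min(p,D_l)$, the expression in braces is at least
\begin{equation}\label{eq:var2}
D_l-2U_l+\frac{U_l^2}N+S^2,\qquad S^2:=\frac1p\sum_{k>l}U_k^2+\lambda Y^2 .
\end{equation}

We claim that $|U_l|\le\sqrt{p\xi}\,S$. Let $\tau=\sum_i\tau_i$. By \eqref{eq:herm},
\[
\sum_k(s_k(r_i)-s_k)^2\le\E|e^{\mathrm ir_ix_1}-e^{\mathrm irx_1}|^2\le(r_i-r)^2 .
\]
Since $|\tau_i|\le\|y_i\|$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:pert}
\Big(\sum_k(U_k-s_k\tau)^2\Big)^{1/2}\le\sum_i|\tau_i|\,|r_i-r|\le\sqrt{p\Delta}\,Y\le\sqrt p\,\epsilon S .
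\end{equation}
Next, $\tau^2\le pY^2$ and $\sum_{k>l}s_k^2=b_l$. By \eqref{eq:pert} and the triangle inequality,
\[
|\tau|\sqrt{\frac{b_l+\lambda}p}\le\Big(\frac1p\sum_{k>l}(s_k\tau)^2+\lambda Y^2\Big)^{1/2}\le(1+\epsilon)S .
\]
Using \eqref{eq:pert} once more,
\[
|U_l|\le s_l|\tau|+\sqrt p\,\epsilon S\le\sqrt p\,\big((1+\epsilon)\sqrt{\xi_l}+\epsilon\big)S,
\]
which is the claim. Insert $S^2\ge U_l^2/(p\xi)$ into \eqref{eq:var2} and minimize over $U_l$. This gives
\[
D_le_l\ge D_l-\Big(\frac1N+\frac1{p\xi}\Big)^{-1}.
\]
The two cases of the theorem are $N=p$ and $N=D_l$. \qed

\section{Proof of Theorem~\ref{th:iid}}\label{app:iid}

We estimate each term of $\E\mathcal L=\sum_l\beta_l\E e_l$. For fixed $l$, we have $D_l\sim d^l/l!$, and $\xi_l$ stays bounded away from $0$ and $\infty$.

\paragraph{Step 1: lower bound.} In class (B), $\epsilon=0$. In class (G),
\begin{equation}\label{eq:radius}
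\E(r_i-r)^2\le\frac{\E(r_i^2-r^2)^2}{r^2}=\frac{2r^2}d .
\end{equation}
So $\E\epsilon^2\le2r^2/(d\lambda)\to0$, uniformly over the class. Theorem~\ref{th:lower} then gives
\[
\E e_m\ge(1-o(1))\frac{D_m}{p\xi_m},\qquad
1-\E e_{m+1}\le(1+o(1))\frac p{D_{m+1}}\frac{\xi_{m+1}}{1+\xi_{m+1}} .
\]
On the event of vanishing probability where $\epsilon$ is not small, we used $e_m\ge0$ and $\xi/(1+\xi)\le1$. For $l<m$ we use $e_l\ge0$. For $l\ge m+2$ we use $1-e_l\le p/D_l\le p/D_{m+2}=o(1/d)$. This proves that \eqref{eq:expansion} is a lower bound for every law in the class.

It remains to prove the matching upper bound for the reference laws. In Steps 2 and 3, the norms equal $r$ and the directions are independent and uniform. For a fixed degree $l$, put $B=\sum_{k>l}c_kG^{\circ k}$. Its off-diagonal entries are at most $b_l|G_{ij}|^{l+2}$ in absolute value. Since $\E(u_1^\top u_2)^{2n}\le(2n-1)!!\,d^{-n}$,
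\begin{equation}\label{eq:frob}
\E\|G^{\circ l}-I\|_F^2=O(p^2/d^l),\qquad\E\|B-b_lI\|_F^2=O(p^2/d^{l+2}).
\end{equation}

\paragraph{Step 2: degrees $l\le m$.} We show that
\begin{equation}\label{eq:up1}
\E e_l\le(1+o(1))\frac{D_l}{p\xi_l}+O(1/d).
\end{equation}
Write $D=D_l$. The homogeneous polynomials of degree $l$, restricted to the unit sphere, form a rotation-invariant space of dimension $D$. Let $\Psi(u)\in\R^D$ list an orthonormal basis of it for the uniform law. By invariance, $\|\Psi(u)\|^2=D$. Put $\Sigma=\frac1p\sum_i\Psi(u_i)\Psi(u_i)^\top$.

We use the matrix Chernoff bound \citep[Theorem 1.1 and Remark 5.3]{tropp}. For an average $\Sigma$ of $p$ independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $D$, and for $0<\delta<1$, it gives
\[
\mathbb P\big(\lambda_{\min}(\Sigma)\le1-\delta\big)\le De^{-\delta^2p/(2D)} .
\]
Take $\delta^2=2D\log(Dd)/p$, which tends to $0$. The bad event has probability at most $1/d$, and on it we use $e_l\le1$. We now work outside this event.

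Let $T$ be a traceless symmetric tensor of order $l$. For a standard Gaussian vector $x$, Wick's formula gives $\E[\ip T{x^{\otimes l}}x^{\otimes l}]=l!\,T$, because pairings within $T$ vanish. Dividing by $\E\|x\|^{2l}$, we obtain for uniform $u$
\[
\E\big[\ip T{u^{\otimes l}}\,u^{\otimes l}\big]=\frac T\Lambda,\qquad\Lambda=\frac{d(d+2)\cdots(d+2l-2)}{l!}\sim D .
\]
Let $q\in\R^D$ be the coordinate vector of the polynomial $\Lambda\ip T{u^{\otimes l}}$ in the basis $\Psi$. Then $\|q\|^2=\Lambda\|T\|^2$. Define $\alpha\in\R^p$ by
\[
\alpha_i=\frac1p\,\Psi(u_i)^\top\Sigma^{-1}q .
\]
We have $\sum_i\alpha_i\Psi(u_i)=q=\Lambda\,\E[\ip T{u^{\otimes l}}\Psi(u)]$. Each entry of $u^{\otimes l}$ is a linear function of $\Psi(u)$, so
\[
\sum_i\alpha_iu_i^{\otimes l}=T .
\]
Contracting pairs of indices gives $\sum_i\alpha_iu_i^{\otimes k}=0$ for $k<l$. Also, $\alpha$ is linear in $T$, and
\[
\|\alpha\|^2=\frac{q^\top\Sigma^{-1}q}p\le\eta\|T\|^2,\qquad\eta:=\frac\Lambda{(1-\delta)p}\sim\frac Dp .
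\]
The coefficients $\pm\alpha/s_l$ thus reproduce $T$ in degree $l$ and create nothing in lower degrees. Their penalized error is $\alpha^\top(B+\lambda I)\alpha/c_l$.

Let $\Gamma$ be the sum of $\alpha\alpha^\top$ over an orthonormal basis of the traceless tensors. Then $\operatorname{rank}\Gamma\le D$ and $0\preceq\Gamma\preceq\eta I$. The traceless tensors have codimension $D_{l-2}$, with $D_{-1}=0$. On their orthogonal complement we use zero coefficients. Therefore
\[
e_l\le\frac{\tr\big(\Gamma(B+\lambda I)\big)}{c_lD}+\frac{D_{l-2}}D
\le\frac\eta{\xi_l}+\frac{\eta\,\|B-b_lI\|_F}{c_l\sqrt D}+O(d^{-2}).
\]
By \eqref{eq:frob}, the middle term has expectation $O(\sqrt D\,d^{-(l+2)/2})=O(1/d)$. This proves \eqref{eq:up1}. For $l<m$, its right side is $O(1/d)$.

\paragraph{Step 3: degree $l=m+1$.} Let $Q$ be an orthogonal projection of $\R^p$ such that $G^{\circ k}Q=0$ for $k<l$. Put $V=c_l+b_l+\lambda$. In \eqref{eq:var}, take $y_i=\frac{s_l}V\sum_jQ_{ij}u_j^{\otimes l}$. This gives
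\begin{equation}\label{eq:test}
D_l(1-e_l)\ge\frac{2c_l}V\tr(QG^{\circ l})-\frac{c_l}{V^2}\tr\big(QG^{\circ l}Q\,(c_lG^{\circ l}+B+\lambda I)\big).
\end{equation}
Choose for $Q$ the projection on $\{\alpha:\sum_i\alpha_iu_i^{\otimes(l-2)}=0\}$. Contracting indices shows that it has the required property. Its rank is at least $p-D_{l-2}=p-o(p)$.

Since $p=o(d^l)$, both expectations in \eqref{eq:frob} are $o(p)$. By the Cauchy--Schwarz inequality, replacing $G^{\circ l}$ by $I$ and $B$ by $b_lI$ changes the expected right side of \eqref{eq:test} by $o(p)$. After this replacement it equals $(c_l/V)\tr Q$. As $c_l/V=\xi_l/(1+\xi_l)$,
\[
1-\E e_{m+1}\ge(1-o(1))\frac p{D_{m+1}}\frac{\xi_{m+1}}{1+\xi_{m+1}} .
\]
Together with \eqref{eq:up1}, and with $e_l\le1$ for $l\ge m+2$, this proves the upper bound in class (B).

\paragraph{Step 4: Gaussian frequencies.} For RFF, the norms $r_i$ are independent of each other and of the directions. Let $\phi_i$ be the $i$-th feature of the relevant block, and let $\bar\phi_i$ be its average over $r_i$. By \eqref{eq:radius}, $\E\|\phi_i-\bar\phi_i\|^2\le\E(r_i-r)^2\le2r^2/d$. For a target $h$ and coefficients that do not depend on the norms, averaging over the norms gives
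\[
\E\Big\|h-\sum_i\theta_i\phi_i\Big\|^2\le\Big\|h-\sum_i\theta_i\bar\phi_i\Big\|^2+\frac{2r^2}d\|\theta\|^2 .
\]
The functions $\bar\phi_i$ have the same expansion as features of equal norm, with $s_k$ replaced by $\bar s_k=\E s_k(r_1)$. Moreover $\sum_k(\bar s_k-s_k)^2\le2r^2/d$. Steps 2 and 3 use only the form of this expansion. They therefore apply with $\bar s_k$ in place of $s_k$ and $\lambda+2r^2/d$ in place of $\lambda$. This changes each $\xi_l$ with $l\le m+1$ by a factor $1+o(1)$, which proves the upper bound in class (G).

Finally, if $\beta_m>0$ and $\beta_l=0$ for $l>m$, then \eqref{eq:expansion} is $(1+o(1))\beta_mD_m/(p\xi_m)$, because $D_m/p\gg1/d$. This gives the last assertion. \qed

\paragraph{Verification of Remark~\ref{rem:mub}.} Take $l=2$ in \eqref{eq:test}. There is no lower even degree to cancel, since the features are centered. Let $Q$ project on the vectors whose coordinates sum to zero over each basis. For even $k\ge2$, the matrix $G^{\circ k}-I$ is constant on each pair of bases, so $G^{\circ k}Q=Q$. The right side of \eqref{eq:test} is therefore exactly
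\[
\frac{c_2}V\tr Q=p\Big(1-\frac1d\Big)\frac{\xi_2}{1+\xi_2}.
\]
Since $p\le D_2$, Theorem~\ref{th:lower} bounds $D_2(1-e_2)$ above by $p\,\xi_2/(1+\xi_2)$ for every configuration of norm $r$. \qed

\end{document}
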